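# Extracting Decision Trees via Box Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction API that reveals which leaf of a decision tree answered a query gives away the tree's behavior. Tramèr, Zhang, Juels, Reiter and Ristenpart proved this with a *path-finding* attack, whose analysis must show that a search moving from leaf to leaf misses nothing.

We give a proof in which that step disappears. Our attack picks any input outside the leaves found so far, measures the box of inputs sharing its leaf, and repeats. It stops only when every input is covered, and its analysis uses only that the leaves partition the inputs into boxes. It runs in polynomial time, and its query bound is linear rather than quadratic in the number of leaves. We also verify the unmodified path-finding attack by a short direct induction.

## 1 Introduction

Machine learning services let clients query models that their owners may wish to keep secret. In a *model extraction attack*, a client uses the answers to build a copy. Tramèr et al. [10] demonstrated such attacks on several model classes. For decision trees, they observed that a label and its confidence score often identify the leaf that produced them.

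Their paper is mostly experimental and has no numbered theorem. Its principal proved result [10, Appendix C] concerns a tree with $m$ uniquely identified leaves, $d_{\rm cat}$ categorical features of arity $k$, and $d_{\rm cont}$ continuous features with range $[0,b]$. It says that path-finding recovers the constraints defining every leaf, to precision $\epsilon$, with

$$O\big(m\,(d_{\rm cat}\,k+d_{\rm cont}\,m\log(b/\epsilon))\big)\tag{1}$$

queries.

Path-finding uses line searches for two jobs: measuring the current leaf and discovering other leaves. The second job causes the difficulty. One must prove that every leaf is eventually discovered, which [10] does by considering a visited and an unvisited leaf with the deepest possible common ancestor. One must also pay for every threshold on every line, which is the source of the inner factor $m$ in (1).

The second job is unnecessary. An attacker who knows some leaves exactly also knows which inputs lie outside them, and each such input belongs to a new leaf. Table 1 summarizes the effect of this change.

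| | Path-finding, as analyzed in [10] | Covering |
|---|---|---|
| Next input | from a queue filled by line searches | any uncovered input |
| Why no leaf is missed | extremal pair of leaves | the loop's exit condition |
| Structure used | a tree | a partition into boxes |
| Queries per leaf and continuous feature | $O(m\log(b/\epsilon))$ | $O(\log(b/\epsilon))$ |

**Table 1: Two proofs that leaf identifiers suffice for extraction.**

Our contributions are:

- *A proof of extraction that never follows a path in the tree* (Section 4). It has the same oracle and output as [10], a smaller query bound, and a larger class of targets.
- *A direct analysis of the original attack* (Section 5). This establishes the result of [10] also as a statement about that particular algorithm.

## 2 Background

**Inputs.** The input space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $d=d_{\rm cat}+d_{\rm cont}$. A categorical feature has at most $k$ values. As in [10], continuous inputs have granularity $\epsilon$, so a continuous feature ranges over the $n=\lfloor b/\epsilon\rfloor+1$ multiples of $\epsilon$ in $[0,b]$. We take $b\ge 2\epsilon$ and put $\ell=\lceil\log_2 n\rceil=O(\log(b/\epsilon))$.

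We borrow the notation $\mathbf x[i\Rightarrow v]$ for $\mathbf x$ with feature $i$ reset to $v$. As $v$ varies, these inputs form a *line* through $\mathbf x$.

**Boxes.** A *box* is a set $B=B_1\times\dots\times B_d$ with $B_i\subseteq\mathcal X_i$, where $B_i$ is an interval if feature $i$ is continuous. By the definition of a product,

$$\text{if }\mathbf x\in B,\text{ then}\qquad \mathbf x[i\Rightarrow v]\in B\iff v\in B_i.\tag{2}$$

**Decision trees.** Each internal node routes an input by testing one feature. It compares a continuous feature with a threshold, or divides the values of a categorical feature among its children. The *cell* of a node is the set of inputs reaching it. Each test restricts one factor of the product, so cells are boxes. Each input reaches exactly one leaf, so the leaf cells partition $\mathcal X$. A leaf with an empty cell affects no answer, and we ignore it.

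## 3 The Extraction Problem

The attacker knows $\mathcal X$, but neither the tree nor $m$. It has the *leaf-identity oracle* of [10]: $\mathcal O(\mathbf x)$ is the identifier of the leaf reached by $\mathbf x$, and different leaves have different identifiers. An attack *extracts* the tree if it outputs every leaf cell with its identifier. The identifier includes the prediction, so this list reproduces the model on all of $\mathcal X$.

**Theorem 1.** *Consider a decision tree with $m$ leaves.*

*(a) The covering attack extracts it in time polynomial in $m,d,k,\ell$, using at most*

$$m\big(1+d_{\rm cat}(k-1)+2\,d_{\rm cont}\,\ell\big)$$

*queries. The same holds for any partition of $\mathcal X$ into $m$ boxes with distinct identifiers.*

*(b) The path-finding attack extracts the tree, from any initial input and with any queue order, using at most*

$$1+m\big(2\,d_{\rm cat}\,k+d_{\rm cont}\,m(\ell+1)\big)$$

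*queries.*

Both counts are within (1). For Boolean features both are $O(md)$, as in [10], and the first is $m(d+1)$.

**Real thresholds.** Thresholds need not be multiples of $\epsilon$. A recovered cell gives the thresholds that bound it rounded down to such multiples, as in [10]. That paper also assumes that no continuous feature is cut into intervals narrower than $\epsilon$. Every such interval then contains a multiple of $\epsilon$. Under this assumption, every leaf reachable by a real input has a nonempty cell, and so is recovered.

## 4 Extraction by Covering

### 4.1 The Algorithm

> 1. $P\gets\emptyset$
> 2. **while** some $\mathbf x\in\mathcal X$ lies in no box of $P$ **do**
> 3. &emsp; $\mathtt{id}\gets\mathcal O(\mathbf x)$
> 4. &emsp; **for** $1\le i\le d$: $\;B_i\gets\{v:\mathcal O(\mathbf x[i\Rightarrow v])=\mathtt{id}\}$
> 5. &emsp; add $B_1\times\dots\times B_d$ to $P$, with identifier $\mathtt{id}$
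> 6. **return** $P$

**Algorithm 1: The covering attack.** Step 4 tries the other values of a categorical feature. For a continuous feature, it runs one binary search on each side of $x_i$. Step 2 makes no queries.

For example, let *Age* range over $\{0,\dots,9\}$ and *Plan* over $\{p,q,r\}$. The tree has one leaf for $\mathit{Age}\le3$, and otherwise separates plan $q$ from the other two. Starting at $(5,p)$, the attack finds $\{4,\dots,9\}\times\{p,r\}$. The uncovered input $(0,p)$ then gives $\{0,\dots,3\}\times\{p,q,r\}$, and $(4,q)$ gives $\{4,\dots,9\}\times\{q\}$. These boxes hold $12+12+6=30$ inputs, which is all of them.

### 4.2 Analysis

We prove Theorem 1(a).

**Correctness.** Let $C$ be the leaf cell containing the chosen $\mathbf x$. By uniqueness of identifiers and (2),

$$\mathcal O(\mathbf x[i\Rightarrow v])=\mathcal O(\mathbf x)\iff \mathbf x[i\Rightarrow v]\in C\iff v\in C_i.\tag{3}$$

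So the round records exactly $C$, which is new because $\mathbf x$ was uncovered. The loop therefore ends within $m$ rounds. When it ends, the recorded cells cover $\mathcal X$, so they are all the cells.

**Complexity.** A round spends one query on $\mathbf x$ and at most $k-1$ on each categorical feature. For a continuous feature, $C_i$ is an interval containing $x_i$, so binary search with test (3) finds each endpoint in at most $\ell$ queries. Multiplying by $m$ gives the bound.

**Running time.** Only step 2 needs explanation. The recorded boxes are disjoint, so the number of uncovered inputs in a box $R$ is

$$u(R)=\prod_i|R_i|-\sum_{B\in P}\prod_i|R_i\cap B_i|.$$

If $u(\mathcal X)=0$, stop. Otherwise start from $R=\mathcal X$ and repeatedly halve a side of $R$, keeping a half with $u>0$. After at most $d_{\rm cat}\lceil\log_2k\rceil+d_{\rm cont}\,\ell$ halvings, $R$ is a single uncovered input. With intervals stored by their endpoints, each evaluation of $u$ takes polynomial time. ∎

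## 5 Extraction by Path-Finding

### 5.1 The Algorithm

The attack of [10, Algorithm 1] keeps a queue that initially holds one input. While the queue is nonempty, it removes an input $\mathbf x$ and queries it. If that leaf is already recorded, $\mathbf x$ is discarded.

Otherwise the attack *expands* $\mathbf x$. It divides each of the $d$ lines through $\mathbf x$ into *pieces* according to leaf identifier. It records the piece containing $\mathbf x$ as the leaf's constraint on that feature, and queues one input from every other piece.

On a categorical line it tries every value. On a continuous line the pieces are intervals. There it queries both ends, recursively bisects each segment whose ends are nonadjacent and have different identifiers, and represents each piece by its largest value.

### 5.2 Analysis

We prove Theorem 1(b).

**Correctness.** At most one input per leaf is expanded, so the queue empties. By (3), each expansion records the correct cell. Since every queued input is eventually examined,

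> (∗) every leaf met by a line through an expanded input contains an expanded input.

Fix any input $\mathbf y$. We show that each node on its path, and hence its leaf, is reached by an expanded input. The initial input reaches the root. Suppose an expanded $\mathbf x$ reaches a node of the path that tests feature $i$. The node's cell contains $\mathbf x$ and $\mathbf y$, so by (2) it contains $\mathbf z=\mathbf x[i\Rightarrow y_i]$. As $z_i=y_i$, the input $\mathbf z$ goes to the same child as $\mathbf y$. By (∗), some expanded input shares the leaf of $\mathbf z$, and so reaches that child too.

**Complexity.** A categorical line costs at most $k$ queries, and at most $k$ more when its queued inputs are removed. A continuous line has at most $m-1$ boundaries between pieces. Each bisected segment contains a boundary, and each boundary lies in at most $\ell$ bisected segments. Counting its two ends and its queued inputs, the line costs at most

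$$2+(m-1)\ell+(m-1)\le m(\ell+1)$$

queries. Summing over at most $m$ expansions and adding the initial query gives the bound. ∎

## 6 Discussion

**What has been removed.** Section 4 uses no queue invariant, ancestors, depths or induction on the tree. Its only additional ingredient, the count $u$, serves the running-time claim and is not needed for the correctness and query claims of [10].

Section 5 is a smaller simplification. It keeps the step from [10] of varying the feature tested at a node, but replaces the extremal pair and the contradiction with a walk down one path.

**Why path-finding needs the tree.** No analysis of path-finding can rely on boxes alone. Take two continuous features with values $\{0,1,2\}$, partitioned into five boxes as follows, with $(0,0)$ at the lower left:

$$\begin{matrix}4&3&3\\4&5&2\\1&1&2\end{matrix}$$

Start path-finding at $(0,0)$ with a first-in, first-out queue. It expands $(0,0)$, $(2,0)$, $(0,2)$ and $(2,2)$, and discards everything else it queues. No line through a corner meets the center, so box 5 is missed. The covering attack finds all five boxes. Thus the need for a tree comes from how path-finding chooses inputs, and is not inherent in the extraction problem.

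**Scope.** Like [10, Algorithm 1], both attacks return leaf constraints. They do not return the order of the internal tests, which the oracle need not determine. We have run no experiments, and we do not treat duplicate identifiers. Nor do we analyze the top-down variant sketched in [10], although its oracle answers complete queries, so Theorem 1 applies in its setting.

## 7 Related Work

The problem, the oracle, and the idea of measuring a leaf along lines through one input are due to Tramèr et al. [10]. Theirs is the only earlier proof of (1) that we know. Later attacks on trees use other information, such as counterfactual explanations [7] or side channels [9].

Querying only inputs whose labels cannot yet be deduced is the principle of Cohn, Atlas and Ladner [4]. The closest application is by Black, Mazumdar, Saha and So [3, Theorem 2.1]. They scan an arbitrary set of $N$ points in random order, skipping any point inside the bounding box of an observed class. Correctness is immediate there too, and a probabilistic argument gives $O(md\log(1+N/(md)))$ expected queries. Their setting is more general, but their bound does not imply (1). On the Boolean cube it gives $O(md^2)$ rather than $O(md)$, and the scan passes over all $2^d$ inputs. We use the product structure to finish a cell in one round and to avoid the scan.

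Growing a counterexample into a whole term is a standard loop in exact learning, as in Angluin's algorithm for monotone DNF [1]. Markgraf, Stan and Lin [8] grow counterexamples into boxes by binary search, and Beimel and Kushilevitz [2] learn disjoint unions of boxes in high dimension. These algorithms use binary labels and an equivalence oracle, whose role is played here by step 2.

Testing whether disjoint subcubes cover the cube by adding their sizes goes back to Iwama [6]; see also [5, Section 2.2]. Our halving step is the usual reduction from search to counting. We claim none of these tools as new. Our contribution is to combine them into a shorter proof of a stronger extraction guarantee.

## 8 Conclusion

Unique leaf identifiers let an attacker measure a whole cell from any one of its inputs. Repeating this from uncovered inputs extracts the model in one round per leaf, with no separate argument that the search is complete. Comparing the two attacks on deployed services, where identifiers may collide, remains to be done.
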